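\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathrm{d}}
\newcommand{\tqed}{\hfill$\Box$}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A sharp Kiefer-Wolfowitz type of result\\ for arbitrary concave functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F_n$ estimate a concave function $F$, and let $\hat F_n$ be its least concave majorant. For smooth $F$ with curvature bounded away from zero, Durot and Lopuha\"a bounded $\sup|\hat F_n-F_n|$ by $O_p((n^{-1}\log n)^{2/(4-\tau)})$ plus an embedding error, where $\tau$ describes the regularity of an approximating process. We treat every continuous concave $F$ and every $\tau\in(0,4)$. We give an upper bound that contains theirs, and for a class of Gaussian approximating processes we prove a matching lower bound, with constants that do not depend on $F$. We then find a necessary and sufficient condition for the distance to be asymptotically deterministic, and a variational formula for its value. For a decreasing density, it follows that the classical curvature condition of Kiefer and Wolfowitz is, on its own, necessary and sufficient for the rate $(n^{-1}\log n)^{2/3}$ in probability. For the primitive of $F_n$, we improve the rate $n^{-1}\log n$ to $(n^{-1}\log n)^2$ when the time change is Lipschitz.
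\end{abstract}

\section{Introduction}

The nonparametric maximum likelihood estimator of a concave distribution function $F$ goes back to Grenander~\cite{grenander}: it is the least concave majorant $\hat F_n$ of the empirical distribution function $F_n$. Kiefer and Wolfowitz~\cite{KW} discovered that these two estimators are much closer to each other than to $F$. Their argument gives $\|\hat F_n-F_n\|=O((n^{-1}\log n)^{2/3})$ almost surely, where $\|\cdot\|$ is the supremum norm; see Balabdaoui and Wellner~\cite{BW}. It requires a continuously differentiable density $f$ with bounded support, with $\sup|f'|/\inf f^2<\infty$, and with $-f'/f^2$ bounded away from zero.

In monotone regression, Durot and Tocquet~\cite{DT} proved that the same rate is exact for a smooth regression function whose derivative does not vanish. Pal and Woodroofe~\cite{PW} dealt with more general designs, and Wang and Woodroofe~\cite{WW} with Wicksell's problem. Limit theorems for $L_p$-distances are due to Kulikov and Lopuha\"a~\cite{KL} and Lopuha\"a and Musta~\cite{LM}. The work closest to ours is that of Durot and Lopuha\"a~\cite{DL}. They suppose that $F_n$ is within $O_p(\gamma_n)$ of $F+n^{-1/2}B_n\circ L$, where the process $B_n$ satisfies two tail conditions indexed by $\tau\in[0,4)$. If $-F''$ and $L'$ are continuous and strictly positive, their Theorem~2.2 states that
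\begin{equation}\label{eq:DL}
\|\hat F_n-F_n\|=O_p(\gamma_n)+O_p\big((n^{-1}\log n)^{2/(4-\tau)}\big).
\end{equation}

Less is known when the curvature degenerates. It follows from Beare and Fang~\cite{BF} that in the density model $n^{1/2}\|\hat F_n-F_n\|$ has a limit in distribution, but this limit is zero for strictly concave $F$. Fang~\cite{Fang} considered smooth densities, possibly with unbounded support, for which the infimum of $-f'/f^2$ over $\{F\le1-\eps\}$ is of order $\eps^\nu$. For $\nu\ge0$, and under an integrability condition on $f'$, he obtained the almost sure upper bound $O((n^{-1}\log n)^{2/(3+2\nu)})$.

Our purpose is to find the size of $\|\hat F_n-F_n\|$ in a general setting like that of~\cite{DL}, assuming only that $F$ is continuous and concave. We define three deterministic quantities $\rho_n$, $u_n$ and $s_n\le2\rho_n$. For Gaussian approximating processes, we show that up to the embedding error the distance has exact order $\rho_n$, and that
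\begin{equation}\label{eq:new}
\|\hat F_n-F_n\|=u_n+O_p(s_n)+O_p(\gamma_n).
\end{equation}
When $\gamma_n$ is negligible, the distance is asymptotically deterministic if and only if $s_n/\rho_n\to0$, and then it is equivalent to $u_n$. The underlying inequalities hold for each $n$, uniformly over all concave $F$. The upper bound needs only one tail condition, does not need Gaussianity, and implies~\eqref{eq:DL}.

Section~\ref{sec:main} contains the assumptions and the general theorems. In Section~\ref{sec:examples} we evaluate the formulas in several models and compare the outcome with~\cite{DL} and~\cite{Fang}. All proofs are collected in Section~\ref{sec:proofs}.

\section{Two-sided Kiefer-Wolfowitz inequalities in a general setting}\label{sec:main}

\subsection{The setting}

Let $F$ be continuous and concave on $[a,b]$, with right derivative $f$. Intervals are compact and nondegenerate, and we call them \emph{disjoint} if their interiors are. A \emph{triple} is $\theta=(x,y,z)$ with $x<y<z$, and its \emph{span} is $I_\theta=[x,z]$. Triples are disjoint if their spans are. For a bounded function $G$ and an interval $I$, put
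\begin{gather*}
\Delta_\theta G=\frac{z-y}{z-x}G(x)+\frac{y-x}{z-x}G(z)-G(y),\\
\omega_I(G)=\sup_{I_\theta\subset I}|\Delta_\theta G|,\qquad
D_I(G)=\sup_{I_\theta\subset I}(\Delta_\theta G)_+ .
\end{gather*}
The least concave majorant $\hat G$ is the upper envelope of the chords of $G$. Hence $D(G):=D_{[a,b]}(G)$ satisfies
\begin{equation}\label{eq:lip}
D(G)=\|\hat G-G\|,\qquad |D(G_1)-D(G_2)|\le2\|G_1-G_2\|.
\end{equation}
We have $\omega_I(G)\le\osc_I G$, and $\omega_I(G)\le|I|\osc_I G'$ for absolutely continuous $G$, where $\osc_I$ denotes the oscillation on $I$.

We write $g(\theta)=-\Delta_\theta F\ge0$. The number $\omega_I(F)$ is the largest distance between $F$ and its chord over $I$. We say that $I$ is \emph{$u$-flat} if $\omega_I(F)\le u$. Subintervals of a $u$-flat interval are $u$-flat.

The estimator $F_n$ is assumed to satisfy
\begin{equation}\label{eq:embed}
\|F_n-F-n^{-1/2}Z\|=O_p(\gamma_n)
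\end{equation}
for a cadlag process $Z$, which plays the role of $B_n\circ L$ in~\cite{DL}. The role of $\md L$ is played by a finite, nonzero, nonatomic measure $\mu$, and we call $\mu(I)$ the \emph{mass} of $I$. Let $v(\theta)=\Var(\Delta_\theta Z)$. For given $\tau\in(0,4)$ and $K\ge1$, consider the following conditions.
\begin{enumerate}
\item[(B1)] For all intervals $I$ and all $t>0$,
\[
\prob\big(\omega_I(Z)>t\mu(I)^{\tau/2}\big)\le K\exp(-t^2/K).
\]
If $\tau\ge2$, then in addition the middle third of each $I$ has mass at least $\mu(I)/K$.
\item[(B2)] $Z$ is a centered Gaussian process with continuous paths, and each interval $I$ contains a triple with $v(\theta)\ge\mu(I)^\tau/K$.
\item[(B3)] If $I_\theta$ and $I_{\theta'}$ are separated by an interval of mass $d>0$, then
\[
\Cov(\Delta_\theta Z,\Delta_{\theta'}Z)\le K\big(\mu(I_\theta)/d\big)^{1/K}\sqrt{v(\theta)v(\theta')}.
\]
\end{enumerate}
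These conditions hold for Brownian motion and Brownian bridge under any continuous time change, and for fractional Brownian motions and their primitives (Lemma~\ref{lem:examples}). The objects $F$, $Z$ and $\mu$ may depend on $n$, provided that $\tau$ and $K$ do not.

\subsection{Main results}\label{sub:results}

The rate is determined by the number and the masses of flat intervals. Call $u>0$ \emph{admissible} if, for some $N\ge1$, there are disjoint $u$-flat intervals $I_1,\dots,I_N$ such that
\[
\mu(I_j)^\tau\log(2N)\ge nu^2,\qquad j=1,\dots,N.
\]
Define
\begin{equation}\label{eq:rho}
\rho_n=\sup\{u:u\text{ is admissible}\},\qquad
s_n=n^{-1/2}\sup\{\mu(I)^{\tau/2}:I\text{ is $\rho_n$-flat}\}.
\end{equation}
Under (B1) we have $0<s_n\le2\rho_n<\infty$, by Lemma~\ref{lem:count}. We begin with the distance for the approximating process,
\[
D_n=D(F+n^{-1/2}Z).
\]
In this subsection, $c$ and $C$ are positive constants depending only on $\tau$ and $K$.

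\begin{theorem}\label{th:order}
Under {\rm(B1)}, for all $n\ge1$ and $A\ge C$,
\begin{equation}\label{eq:upper}
\prob(D_n>A\rho_n)\le C\exp\big(-cA^c\rho_n^2/s_n^2\big).
\end{equation}
Under {\rm(B1)--(B3)}, we also have, for all $n\ge1$ and $\eps>0$,
\begin{equation}\label{eq:lower}
\prob(D_n\le\eps\rho_n)\le C\eps^c .
\end{equation}
\end{theorem}

Thus $\rho_n$ is the exact order of $D_n$, both in probability and in every $L_r$ with $r<\infty$. To go beyond the order, define
\begin{equation}\label{eq:u}
u_n=\sup_{N\ge1}\ \sup_{\theta_1,\dots,\theta_N\text{ disjoint}}\ \min_{1\le j\le N}
\left\{\sqrt{\frac{2v(\theta_j)\log N}{n}}-g(\theta_j)\right\}.
\end{equation}
The factor $\sqrt{2\log N}$ is the size of the largest of $N$ standardized, nearly independent contrasts, as in the multiscale tests of D\"umbgen and Spokoiny~\cite{DS}. The next theorem is our main result. It says that a single disjoint family of triples accounts for $D_n$, up to an error of order $s_n$.

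\begin{theorem}\label{th:sharp}
Assume {\rm(B1)--(B3)}. For all $n\ge1$ we have $c\rho_n\le u_n\le C\rho_n$ and
\begin{equation}\label{eq:sharp}
\prob\big(|D_n-u_n|>xs_n\big)\le C\exp(-cx^c),\qquad x>0.
\end{equation}
Moreover, the following statements are equivalent as $n\to\infty$:
\begin{enumerate}
\item[\rm(i)] $s_n/\rho_n\to0$;
\item[\rm(ii)] $D_n/u_n\to1$ in probability;
\item[\rm(iii)] $D_n/d_n\to1$ in probability for some deterministic sequence $d_n>0$.
\end{enumerate}
\end{theorem}

Both theorems rest on a deterministic lemma. Given a level $U>0$, let $a_0=a$ and
\[
a_j=\max\{x\le b:[a_{j-1},x]\text{ is $U$-flat}\}.
\]
By uniform continuity of $F$, we reach $a_m=b$ for some finite $m$. The \emph{cells} $I_j=[a_{j-1},a_j]$ are $U$-flat, and $\omega_{I_j}(F)=U$ for $j<m$. The \emph{blocks} are the intervals $J_j=I_j\cup I_{j+1}\cup I_{j+2}$, $1\le j\le m$, where cells with index above $m$ are omitted.

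\begin{lemma}\label{lem:path}
Let $M$ be a bounded function on $[a,b]$, and let $W=\max_j\omega_{J_j}(M)$.
\begin{enumerate}
\item[\rm(i)] If $W\le U$, then $D(F+M)\le3W$.
\item[\rm(ii)] If $W<U/4$ and $M$ is continuous, then $D(F+M)=\max_jD_{J_j}(F+M)$.
\end{enumerate}
\end{lemma}

Part (i) uses the idea of Kiefer and Wolfowitz~\cite{KW} that a suitable linear interpolant is concave. Here the knots are adapted to $F$, which removes the need for smoothness; Fang~\cite{Fang} used approximation theory for a related purpose. Part (ii) replaces the probabilistic localization lemmas of~\cite{DT} and~\cite{DL}.

By~\eqref{eq:lip}, the results carry over to the estimator.

\begin{theorem}\label{th:est}
Assume~\eqref{eq:embed}. Under {\rm(B1)}, we have $\|\hat F_n-F_n\|=O_p(\rho_n+\gamma_n)$. Under {\rm(B1)--(B3)}, the expansion~\eqref{eq:new} holds. If in addition $\gamma_n=o(\rho_n)$, then $\|\hat F_n-F_n\|/\rho_n$ is bounded away from zero and infinity in probability, and the equivalence in Theorem~\ref{th:sharp} holds with $\|\hat F_n-F_n\|$ in place of $D_n$.
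\end{theorem}

\begin{remark}\label{rem:DL}\rm
The first assertion contains~\eqref{eq:DL}. The increment condition (A2) of~\cite{DL}, together with their condition (A4) on $L$, gives (B1) for $Z=B_n\circ L$ and $\mu=\md L$. If $F(x)+\kappa x^2/2$ is concave for some $\kappa>0$, then $u$-flat intervals have length at most $(8u/\kappa)^{1/2}$. Since at most $O(1/\ell)$ disjoint intervals can have mass $\ell$ or more, a small admissible $u$ satisfies $nu^2=O(u^{\tau/2}\log(1/u))$. Hence $\rho_n=O((n^{-1}\log n)^{2/(4-\tau)})$. For the endpoint $\tau=0$, apply Lemma~\ref{lem:path}(i) with $U=A(n^{-1}\log n)^{1/2}$, $A$ large, and take a union bound over the $O(1/U)$ blocks. Neither differentiability of $F$ nor the second tail condition (A3) of~\cite{DL} is used.
\end{remark}

\section{Examples of specific settings}\label{sec:examples}

We first list processes to which the theorems apply. Put
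\[
\Gamma_\tau(x)=
\begin{cases}
-|x|^\tau/2,&0<\tau<2,\\
x^2\log|x|,&\tau=2,\\
|x|^\tau/(2\tau(\tau-1)),&2<\tau<4.
\end{cases}
\]
Let $Z_\tau$ be a continuous centered Gaussian process on $\R$ such that, whenever $\sum w_j=\sum w_jx_j=0$,
\begin{equation}\label{eq:Ztau}
\Var\Big(\sum_jw_jZ_\tau(x_j)\Big)=\sum_{j,k}w_jw_k\Gamma_\tau(x_j-x_k)
=c_\tau\int_\R\Big|\sum_jw_je^{i\xi x_j}\Big|^2\frac{\md\xi}{|\xi|^{1+\tau}},
\end{equation}
where $c_\tau>0$. These are the standard self-similar intrinsic random functions; see Matheron~\cite{Matheron}. For $\tau<2$ one can take fractional Brownian motion with Hurst index $\tau/2$, and for $\tau>2$ the primitive of fractional Brownian motion with index $\tau/2-1$.

\begin{lemma}\label{lem:examples}
Conditions {\rm(B1)--(B3)} hold in the following cases.
\begin{enumerate}
\item[\rm(a)] $Z=B\circ L$, $\mu=\md L$ and $\tau=1$, where $B$ is Brownian motion or Brownian bridge and $L$ is continuous, nondecreasing and nonconstant. Here $K$ is an absolute constant.
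\item[\rm(b)] $Z=Z_\tau$ with $\tau\in(0,4)$, and $\mu$ is Lebesgue measure. Here $K$ depends only on $\tau$.
\end{enumerate}
\end{lemma}

Second differences are essential for $\tau>2$. In that range, condition (A2) of~\cite{DL} makes the increments of $B_n$ of order $|x-y|^{\tau/2}$ in $L_2$, which forces them to vanish. In the next three subsections, $F$ and $\mu$ do not depend on $n$.

\subsection{When the classical rate holds}

The monotone function $f$ has a derivative $f'$ almost everywhere. This derivative alone decides whether the rate in~\eqref{eq:DL} holds, even if $f$ has jumps or a singular part.

\begin{corollary}\label{cor:frac}
Let $Z=Z_\tau$, let $F$ be any continuous concave function, and let $\kappa=\essinf|f'|$. Then, in probability,
\begin{equation}\label{eq:const}
\Big(\frac n{\log n}\Big)^{2/(4-\tau)}D_n\ \longrightarrow\
\frac{4-\tau}4\Big(\frac\tau{2\kappa}\Big)^{\tau/(4-\tau)}\Big(\frac{2\Lambda_\tau}{4-\tau}\Big)^{2/(4-\tau)},
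\end{equation}
where the limit is $+\infty$ if $\kappa=0$, and
\[
\Lambda_\tau=\sup_{0<\lambda<1}\frac{v((0,\lambda,1))}{(\lambda(1-\lambda))^{\tau/2}}\in(0,\infty).
\]
\end{corollary}

In particular, no concave function gives a faster rate than $(n^{-1}\log n)^{2/(4-\tau)}$ for these processes.

\subsection{Vanishing curvature}

Let $E\subset[a,b]$ be closed, nonempty and porous. Porosity means that, for some $c_0>0$, each interval $I\subset[a,b]$ has a subinterval of length $c_0|I|$ that does not meet $E$. Let $N_E(h)$ be the smallest number of intervals of length $h$ that cover $E$. We write $\asymp$ when the ratio of the two sides is bounded away from zero and infinity.

\begin{corollary}\label{cor:deg}
Assume {\rm(B1)--(B3)} and $\mu(I)\asymp|I|$. Suppose that $f$ is absolutely continuous with $-f'(x)\asymp\operatorname{dist}(x,E)^\nu$ for some $\nu>0$. Then
\[
\rho_n\asymp h_n^{2+\nu},\qquad\text{where }h_n=\sup\{h>0:nh^{4+2\nu-\tau}\le\log(2N_E(h))\}.
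\]
Furthermore, $D_n/u_n\to1$ in probability if and only if $E$ is infinite.
\end{corollary}

With $q=(2+\nu)/(4+2\nu-\tau)$, the exact rate is $n^{-q}$ for finite $E$. It is $(n^{-1}\log\log n)^q$ for $E=\{0\}\cup\{2^{-k}:k\ge1\}$, and $(n^{-1}\log n)^q$ for the Cantor set.

\subsection{Decreasing densities}

Let $F_n$ be the empirical distribution function of $n$ independent observations from an arbitrary nonincreasing density $f$ on $(0,\infty)$. Neither $f$ nor its support has to be bounded. Define $\rho_n$, $s_n$ and $u_n$ by~\eqref{eq:rho} and~\eqref{eq:u}, using all intervals in $[0,\infty)$, with $\tau=1$, $\mu=\md F$ and $Z=B\circ F$ for a Brownian bridge $B$.

\begin{corollary}\label{cor:density}
\begin{enumerate}
\item[\rm(i)] There are absolute constants $c,C>0$ such that, for all $f$ and all $n\ge2$, we have $c\rho_n\le u_n\le C\rho_n$ and
\[
\E\big|\,\|\hat F_n-F_n\|-u_n\big|\le C\Big(s_n+\frac{\log n}n\Big).
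\]
For each $f$ and all large $n$, we have $c\rho_n\le\E\|\hat F_n-F_n\|\le C\rho_n$.
\item[\rm(ii)] Let $\beta$ be the essential infimum of $-f'/f^2$ on $\{f>0\}$. Then
\[
\|\hat F_n-F_n\|=O_p\big((n^{-1}\log n)^{2/3}\big)\quad\text{if and only if}\quad\beta>0.
\]
In fact, $(n/\log n)^{2/3}\|\hat F_n-F_n\|\to(3/(128\beta))^{1/3}\in(0,\infty]$ in probability.
\item[\rm(iii)] If $-f'/f^2\ge c_0(1-F)^\nu$ almost everywhere on $\{f>0\}$, with $c_0,\nu>0$, then
\[
\E\|\hat F_n-F_n\|=O\big(n^{-(2+\nu)/(3+2\nu)}\big).
\]
This order is exact if, on $\{f>0\}$, the density is locally absolutely continuous and $-f'/f^2\asymp(1-F)^\nu$.
\end{enumerate}
\end{corollary}

The assumptions of Fang~\cite[Theorem~2.1]{Fang} with $\nu>0$ imply the hypothesis of~(iii). For convergence in mean, (iii) therefore replaces his exponent $2/(3+2\nu)$ by the optimal exponent $(2+\nu)/(3+2\nu)$, which always exceeds $1/2$.

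\subsection{The primitive of the estimator}

In this subsection only, $F(t)=\int_a^tf(x)\,\md x$ with $f$ integrable and $\inf f>0$, and $F$ need not be concave. The concave function of interest and its estimator are
\[
H(t)=\int_a^t(F(b)-F(x))\,\md x,\qquad H_n(t)=\int_a^t(F_n(b)-F_n(x))\,\md x .
\]
Corollary~3.5 of~\cite{DL} gives $\|\hat H_n-H_n\|=O_p(n^{-1}\log n)$. If the time change is Lipschitz, as it is in the regression example given there, the same embedding yields the square of this rate.

\begin{corollary}\label{cor:prim}
Assume~\eqref{eq:embed} with $\gamma_n=n^{-1}\log n$ and $Z=B_n\circ L$, where $B_n$ is Brownian motion or Brownian bridge and $L$ is a fixed Lipschitz function. Then
\[
\|\hat H_n-H_n\|=O_p\big((n^{-1}\log n)^2\big).
\]
\end{corollary}

Integrated Brownian motion corresponds to $\tau=3$ in (B1), and Corollary~\ref{cor:frac} shows that this rate is exact for it.

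\subsection{Discussion}

Interval censoring is mentioned in~\cite[Section~3.3]{DL} as a model outside the reach of that paper, because the cumulative sum diagram has random abscissae. Since our constants do not depend on $F$, Case~1 can be handled by conditioning. Let $X_i$ and $T_i$, $1\le i\le n$, be independent, with distribution functions $F_0$ and $G_0$ respectively, where $G_0$ is continuous. Let $\delta_{(i)}$ be the indicator of $X\le T$ for the pair with the $i$th smallest $T$. Let $Y_n$ be the linear interpolant of the points $(j/n,n^{-1}\sum_{i\le j}\delta_{(i)})$, $0\le j\le n$. The following is a counterpart of the regression result in~\cite{PW}.

\begin{corollary}\label{cor:cs}
If $F_0-\kappa G_0$ is nondecreasing for some $\kappa>0$, then the supremum distance between $Y_n$ and its greatest convex minorant is $O_p((n^{-1}\log n)^{2/3})$.
\end{corollary}

We do not treat interval censoring Case~2, where the diagram depends on the estimator itself, nor almost sure rates. The error term $O_p(s_n)$ in~\eqref{eq:new} cannot be replaced by $o_p(s_n)$ when $s_n\asymp\rho_n$ and $\gamma_n=o(\rho_n)$, by Theorem~\ref{th:est}. We do not claim that it is optimal when $s_n=o(\rho_n)$.

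\section{Proofs}\label{sec:proofs}

We use three standard Gaussian facts; see~\cite{AT,BLM}.
\begin{enumerate}
\item[(G1)] Let $S$ be the supremum of a bounded, separable, centered Gaussian process whose variances are at most $\sigma^2$. For $x\ge0$, both $\prob(S\ge\E S+x)$ and $\prob(S\le\E S-x)$ are at most $\exp(-x^2/(2\sigma^2))$.
\item[(G2)] If $X$ and $Y$ are centered Gaussian vectors with $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max X_i\le\E\max Y_i$.
\item[(G3)] The expected maximum of $N$ independent standard normal variables is at least $\sqrt{2\log N}-C$, for an absolute constant $C$.
\end{enumerate}

\subsection{Proofs for Subsection~\ref{sub:results}}

Replacing $(F,n)$ by $(n^{1/2}F,1)$ multiplies each of $D_n,\rho_n,s_n,u_n$ by $n^{1/2}$. We may therefore take $n=1$ when proving the inequalities. We write $D,\rho,s,u$ for these quantities, and $\eta=s/\rho$. Constants $c,C,C_1,\dots$ depend only on $\tau$ and $K$, and the unnumbered ones may vary from one occurrence to the next. By (B1),
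\begin{equation}\label{eq:mom}
\E\,\omega_I(Z)\le C\mu(I)^{\tau/2},\qquad v(\theta)\le C\mu(I_\theta)^\tau .
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:path}.}
(i) If $m\le3$, then $J_1=[a,b]$ and $D(F+M)\le D(M)\le W$. Suppose that $m>3$. Let $P$ be the linear interpolant of $F$ at $a_0,\dots,a_m$. Let $Q$ be the linear interpolant of $M$ at the same knots, with $a_{m-1}$ left out. Then $0\le F-P\le U$ and $|M-Q|\le W$.

Let $p_j$ be the slope of $P$ on $I_j$, and let $1\le j\le m-2$. The graph of $F$ lies below the line through $(a_j,F(a_j))$ with slope $f(a_j)$. Since $F-P$ attains the value $U$ on both $I_j$ and $I_{j+1}$, we get
\[
U\le(p_j-f(a_j))|I_j|,\qquad U\le(f(a_j)-p_{j+1})|I_{j+1}|.
\]
So the slope of $P$ decreases at $a_j$ by at least $U(|I_j|^{-1}+|I_{j+1}|^{-1})$.

Let $\theta=(x,a_j,z)$ consist of $a_j$ and its two neighbors among the knots of $Q$. This triple lies in a block. The slope of $Q$ changes at $a_j$ by
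\[
\Delta_\theta M\Big(\frac1{a_j-x}+\frac1{z-a_j}\Big)\le W\big(|I_j|^{-1}+|I_{j+1}|^{-1}\big).
\]
At $a_{m-1}$ only $P$ can change slope. Thus $(W/U)P+Q$ is concave, and so is
\[
R=(1-W/U)F+(W/U)P+Q .
\]
Now $F+M-R=(W/U)(F-P)+M-Q$ takes its values in $[-W,2W]$. Hence $R+2W$ is a concave majorant of $F+M$ at distance at most $3W$.

(ii) Put $G=F+M$. We may assume that $D(G)>0$. Let $y$ maximize $\hat G-G$, and let $(x,z)$ be the component of $\{\hat G>G\}$ containing $y$. Since $G$ is continuous, $\hat G$ is affine on $[x,z]$ and equals $G$ at $x$ and $z$. It follows that $D(G)=\Delta_{(x,y,z)}G$ and, by (i), that $\omega_{[x,z]}(G)\le D(G)\le3W$. If $[x,z]$ contained a cell $I_j$ with $j<m$, we would have
\[
U=\omega_{I_j}(F)\le\omega_{I_j}(G)+\omega_{I_j}(M)\le4W<U .
\]
So $[x,z]$ lies in a block, which proves (ii). \tqed

\medskip
The theorems require three more lemmas. Set $\alpha=\tau/2$ if $\tau<2$, and $\alpha=\tau/4$ if $\tau\ge2$. The important point is that $\alpha<1$.

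\begin{lemma}\label{lem:shrink}
Assume {\rm(B1)}. For $w>0$ and $0<\eps\le1$, each $w$-flat interval $I$ contains an $\eps w$-flat interval $I'$ with $\mu(I')^{\tau/2}\ge c\eps^\alpha\mu(I)^{\tau/2}$.
\end{lemma}

\paragraph{Proof.}
After subtracting the chord, we have $0\le F\le w$ on $I$. As $F$ is unimodal, $I$ can be cut into at most $2\lceil1/\eps\rceil$ intervals on which its oscillation is at most $\eps w$. One of these has mass at least $\eps\mu(I)/4$. This settles the case $\tau<2$.

For $\tau\ge2$, let $k=\lceil\eps^{-1/2}\rceil$. On the middle third of $I$, concavity gives $|f|\le3w/|I|$. Cut the middle third into $k$ equal parts, and cut it also where the monotone function $f$ crosses a multiple of $3w/(k|I|)$. This produces at most $3k$ intervals. Each has length at most $|I|/(3k)$, and $f$ varies by at most $3w/(k|I|)$ on its interior. So each is $(w/k^2)$-flat. One of them has mass at least $\mu(I)/(3kK)\ge c\eps^{1/2}\mu(I)$. \tqed

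\begin{lemma}\label{lem:count}
Assume {\rm(B1)}. Then $0<s\le2\rho<\infty$. If $A\ge1$ and there are $N$ disjoint $A\rho$-flat intervals of mass at least $\ell$, then
\begin{equation}\label{eq:count}
\ell^{\tau/2}\le CA^\alpha\min\Big\{s,\frac\rho{\sqrt{\log(2N)}}\Big\}.
\end{equation}
The same bound holds if $N$ of the blocks at level $A\rho$ have mass at least $\ell$.
\end{lemma}

\paragraph{Proof.}
Among $N$ disjoint intervals, one has mass at most $\mu([a,b])/N$. This gives $\rho<\infty$. The interval $[a,b]$ is $w$-flat for some $w>0$. By Lemma~\ref{lem:shrink} and $\alpha<1$, the number $\eps w$ is admissible for small $\eps$, with $N=1$. Hence $\rho>0$, and the same lemma gives $s>0$.

No number above $\rho$ is admissible. So $N$ disjoint $\rho$-flat intervals of mass at least $\ell$ satisfy $\ell^\tau\log(2N)\le\rho^2$. This proves $s\le2\rho$, and~\eqref{eq:count} for $A=1$. For general $A$, first apply Lemma~\ref{lem:shrink} with $\eps=1/A$. Finally, $N$ blocks of mass at least $\ell$ contain at least $N/3$ different cells of mass at least $\ell/3$, and $\log(2\lceil N/3\rceil)\ge c\log(2N)$. \tqed

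\begin{lemma}\label{lem:max}
Assume {\rm(B1)--(B3)}. Let $\theta_1,\dots,\theta_N$ be disjoint triples with $v(\theta_j)>0$, and put $Y=\max_j\Delta_{\theta_j}Z/\sqrt{v(\theta_j)}$. Then
\[
\prob\big(Y\le\sqrt{2\log N}-C-x\big)\le e^{-x^2/2},\qquad x\ge0 .
\]
\end{lemma}

\paragraph{Proof.}
By (G1), it is enough to show that $\E Y\ge\sqrt{2\log N}-C$. Since $\E Y\ge0$, we may take $N$ large. All spans have positive mass, by~\eqref{eq:mom}. Let $k=\lceil(K\log N)^K\rceil$. Select a span of least mass, remove it together with the $k$ nearest spans on each side, and repeat with the spans that remain. In this way $N'\ge N/(2k+1)$ spans are selected.

Each selected span $I$ is separated from those selected later by mass at least $k\mu(I)$. By (B3), the corresponding correlations are at most $Kk^{-1/K}\le1/\log N$. From (G2) and (G3),
\[
\E Y\ge(1-1/\log N)^{1/2}\big(\sqrt{2\log N'}-C\big).
\]
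This suffices, because $\sqrt{2\log N}-\sqrt{2\log N'}\le2\log(2k+1)/\sqrt{2\log N}\le C$. \tqed

\paragraph{Proof of Theorem~\ref{th:order}.}
Take the blocks at level $A\rho$, and let $W=\max_j\omega_{J_j}(Z)$. By Lemma~\ref{lem:count}, the $N$th largest block mass $\ell_N$ satisfies
\[
\ell_N^\tau\big(\eta^{-2}+\log(2N)\big)\le CA^{2\alpha}\rho^2 .
\]
By (B1), there is a constant $A_0\ge1$ such that, for $A\ge A_0$,
\begin{equation}\label{eq:W}
\prob(W\ge A\rho/4)\le K\sum_{N\ge1}\exp\big\{-cA^{2-2\alpha}(\eta^{-2}+\log(2N))\big\}
\le C\exp\big(-cA^{2-2\alpha}\eta^{-2}\big).
\end{equation}
By Lemma~\ref{lem:path}(i), the right side also bounds $\prob(D>A\rho)$. This proves~\eqref{eq:upper}.

By definition of $\rho$, there are $N\ge1$ disjoint $\rho$-flat intervals whose masses satisfy $\mu(I)^{\tau/2}\sqrt{\log(2N)}\ge\rho/2$. Let $0<\eps\le1$ and $k\ge2$. Shrink each interval to an $\eps\rho$-flat one by Lemma~\ref{lem:shrink}, cut the result into $k$ parts of equal mass, and choose a triple in each part by (B2). We obtain $kN$ disjoint triples with
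\begin{equation}\label{eq:family}
g(\theta)\le\eps\rho,\qquad\sqrt{2v(\theta)\log(kN)}\ge c\eps^\alpha k^{-\tau/2}\rho .
\end{equation}
To prove~\eqref{eq:lower}, we may assume that $\eps$ is small. Take $k=\lfloor\eps^{-(1-\alpha)/\tau}\rfloor$. The last expression in~\eqref{eq:family} is then at least $c\eps^{(1+\alpha)/2}\rho>4\eps\rho$. By Lemma~\ref{lem:max}, outside an event of probability at most $C(kN)^{-c}\le C\eps^c$, one of the triples satisfies $\Delta_\theta Z\ge\frac12\sqrt{2v(\theta)\log(kN)}$. In that case $D\ge\Delta_\theta Z-g(\theta)>\eps\rho$. \tqed

\paragraph{Proof of Theorem~\ref{th:sharp}.}
Taking $k=2$ and a small constant $\eps$ in~\eqref{eq:family} gives $u\ge c\rho$. The rest of the proof has four steps.

\medskip\noindent\emph{Step 1: near-optimal triples can be localized.}
Let $0<u'<u$. There are $N\ge2$ disjoint triples such that, with $t=\sqrt{2\log N}$,
\begin{equation}\label{eq:near}
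t\sqrt{v(\theta)}-g(\theta)>u'.
\end{equation}
We show that there are at least $N/2$ disjoint triples that satisfy~\eqref{eq:near}, with the same $t$, and also
\begin{equation}\label{eq:small}
\sqrt{v(\theta)}\le C\min\{s,\rho/t\}.
\end{equation}

Let $A\ge1$. By Lemma~\ref{lem:count}, for a suitable constant $C_1$, at most $N/2$ of the spans contain an $A\rho$-flat interval $I$ with $t\mu(I)^{\tau/2}>C_1A^\alpha\rho$. Let $\theta$ be one of the other triples, and form the cells and blocks of $I_\theta$ at level $U=A\rho$. By the choice of $\theta$, and by~\eqref{eq:count} applied to single cells, each of these blocks $J$ satisfies
\begin{equation}\label{eq:blk}
\mu(J)^{\tau/2}\le CA^\alpha\min\{s,\rho/t\}.
\end{equation}
Consider the deterministic continuous function
\[
M(x)=t\,\Cov(Z(x),\Delta_\theta Z)/\sqrt{v(\theta)}.
\]
We have $\Delta_\theta(F+M)=t\sqrt{v(\theta)}-g(\theta)>u'$. By the Cauchy--Schwarz inequality, $|\Delta_{\theta'}M|\le t\sqrt{v(\theta')}$ for every triple $\theta'$. Hence~\eqref{eq:mom} and~\eqref{eq:blk} give $\omega_J(M)\le CA^\alpha\rho$ for each block $J$.

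Fix a constant $A$ so large that this bound is less than $A\rho/4$. Lemma~\ref{lem:path}(ii), applied on $I_\theta$, provides a triple $\theta'$ inside one block such that
\[
u'<\Delta_{\theta'}(F+M)\le t\sqrt{v(\theta')}-g(\theta').
\]
By~\eqref{eq:mom} and~\eqref{eq:blk}, this triple satisfies~\eqref{eq:small}. The new triples lie in different original spans, so they are disjoint. This proves the claim. In particular, \eqref{eq:near} and~\eqref{eq:small} give $u'\le C\rho$, and therefore $u\le C\rho$.

\medskip\noindent\emph{Step 2: deviations below $u$.}
Let $Y$ be the standardized maximum over the triples from Step~1. For the triple $\theta$ at which it is attained,
\[
D\ge Y\sqrt{v(\theta)}-g(\theta)>u'-(t-Y)\sqrt{v(\theta)}\ge u'-Cs(t-Y)_+ .
\]
Since $t-\sqrt{2\log(N/2)}\le\sqrt{2\log2}$, Lemma~\ref{lem:max} gives $\prob(t-Y\ge C+x)\le e^{-x^2/2}$. Letting $u'\uparrow u$, we obtain
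\[
\prob(D<u-xs)\le Ce^{-cx^2},\qquad x>0 .
\]

\medskip\noindent\emph{Step 3: deviations above $u$.}
First suppose that $C_2\le x\le1/\eta$, where $C_2$ is a large constant. Put $\eps=x\eta\le1$ and $w=u+xs=u+\eps\rho$. Take the blocks of $[a,b]$ at level $A_0\rho$. By~\eqref{eq:W} and Lemma~\ref{lem:path}(ii),
\begin{equation}\label{eq:union}
\prob(D>w)\le Ce^{-c/\eta^2}+\sum_j\prob\big(D_{J_j}(F+Z)>w\big).
\end{equation}
For a block $J$, define
\[
S_J=\sup_{I_\theta\subset J}\frac{\Delta_\theta Z}{w+g(\theta)},\qquad
\sigma_J=\sup_{I_\theta\subset J}\frac{\sqrt{v(\theta)}}{w+g(\theta)} .
\]
The event $D_J(F+Z)>w$ is the event $S_J>1$. We have $w\ge c\rho$ and $\mu(J)^{\tau/2}\le Cs$, so~\eqref{eq:mom} shows that $\E S_J$ and $\sigma_J$ are at most $C_3\eta$. The constant $C_3$ does not depend on $C_2$, and $\eta\le\eps/C_2$, so we may assume that $C_3\eta\le1/2$. By (G1),
\begin{equation}\label{eq:borell}
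\prob(S_J>1)\le\exp\Big\{-\frac{(1-C_3\eta)^2}{2\sigma_J^2}\Big\}\le T:=e^{-c/\eta^2}.
\end{equation}

Divide the blocks $J_j$ into three classes according to $j$ modulo $3$. The blocks within a class are disjoint. Fix a class, and order its blocks so that their values of $\sigma_J$ are $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$. We claim that
\begin{equation}\label{eq:sigma}
(1+c\eps)\,\sigma_{(N)}\sqrt{2\log(N/2)}\le1,\qquad N\ge3 .
\end{equation}
To see this, let $N'=\lceil N/2\rceil$ and $t=\sqrt{2\log N'}$. Among the first $N$ blocks, keep the $N'$ of least mass. For each block kept, there are at least $N'$ blocks of equal or larger mass. By Lemma~\ref{lem:count} and~\eqref{eq:mom}, every triple in a kept block therefore satisfies $t\sqrt{v(\theta)}\le C\rho$. By the definition of $u$, it is impossible that every kept block contains a triple with $t\sqrt{v(\theta)}-g(\theta)>u$. So there is a kept block $J$ in which all triples satisfy
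\[
w+g(\theta)\ge t\sqrt{v(\theta)}+\eps\rho\ge(1+c\eps)\,t\sqrt{v(\theta)} .
\]
As $\sigma_{(N)}\le\sigma_J$, this proves~\eqref{eq:sigma}.

For $C_2$ large enough, $(1-C_3\eta)(1+c\eps)\ge p:=1+c\eps/2$. By~\eqref{eq:borell} and~\eqref{eq:sigma}, the $N$th block of the class contributes at most $\min\{T,(N/2)^{-p}\}$ to the sum in~\eqref{eq:union}. This bound also holds for $N=1,2$. The contribution of the whole class is at most
\[
\int_0^\infty\min\{T,(y/2)^{-p}\}\,\md y=\frac{2p}{p-1}T^{1-1/p}
\le\frac C{x\eta}e^{-cx/\eta}.
\]
Since $1\le x\le1/\eta$, we conclude from~\eqref{eq:union} that
\begin{equation}\label{eq:dev}
\prob(D>u+xs)\le Ce^{-cx}.
\end{equation}

After enlarging $C$, inequality~\eqref{eq:dev} holds for all $0<x\le1/\eta$. By monotonicity it then holds for $x\le A_0/\eta$, with $c/A_0$ in place of $c$. For $x>A_0/\eta$, use~\eqref{eq:W} and Lemma~\ref{lem:path}(i) with $A=x\eta$. As $\eta\le2$, this gives
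\[
\prob(D>xs)\le C\exp\big(-cx^{2-2\alpha}\eta^{-2\alpha}\big)\le C\exp\big(-cx^{2-2\alpha}\big).
\]
Together with Step~2, this proves~\eqref{eq:sharp}.

\medskip\noindent\emph{Step 4: the equivalence.}
We restore the index $n$. Statement (i) implies (ii), by~\eqref{eq:sharp} and $u_n\ge c\rho_n$, and (ii) implies (iii). Assume (iii). By~\eqref{eq:upper}, there is a finite $A$ such that $d_n\le A\rho_n$ for large $n$. Hence $\prob(D_n>2A\rho_n)\to0$. By (B2) and the definition of $s_n$, there is a triple with $g(\theta)\le\rho_n$ and $\sqrt{v(\theta)/n}\ge cs_n$. With $\xi$ standard normal, this gives
\[
\prob(D_n>2A\rho_n)\ge\prob\big(c\xi>(2A+1)\rho_n/s_n\big).
\]
Therefore $\rho_n/s_n\to\infty$, which is (i). \tqed

\paragraph{Proof of Theorem~\ref{th:est}.}
By~\eqref{eq:lip} and~\eqref{eq:embed}, $\|\hat F_n-F_n\|=D_n+O_p(\gamma_n)$. If $\gamma_n=o(\rho_n)$, then~\eqref{eq:lower} gives $\|\hat F_n-F_n\|/D_n\to1$ in probability. All assertions now follow from Theorems~\ref{th:order} and~\ref{th:sharp}. \tqed

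\subsection{Proofs for Section~\ref{sec:examples}}

In the proofs of the corollaries, constants may depend on the model unless stated otherwise. For $\theta=(x,y,z)$, let $k_\theta$ be the tent function supported on $[x,z]$ with peak $(y-x)(z-y)/(z-x)$ at $y$. For $G$ with an absolutely continuous derivative,
\begin{equation}\label{eq:tent}
\Delta_\theta G=\int k_\theta G'',\qquad m_\theta:=\int k_\theta=\tfrac12(y-x)(z-y).
\end{equation}
We also use that, for $P,Q>0$,
\begin{equation}\label{eq:opt}
\max_{h>0}\big(Ph^{\tau/2}-Qh^2\big)=\frac{4-\tau}4\Big(\frac\tau{4Q}\Big)^{\tau/(4-\tau)}P^{4/(4-\tau)},
\end{equation}
with the maximum at $h=(\tau P/(4Q))^{2/(4-\tau)}$.

\paragraph{Proof of Lemma~\ref{lem:examples}.}
(a) The variable $\omega_I(Z)$ is at most the oscillation of $B$ on an interval of length $\mu(I)$. So (B1) follows from the reflection principle, after writing the bridge as $B_0(t)-tB_0(1)$ for a Brownian motion $B_0$. For (B2), let $I=[x,z]$ and let $y$ bisect its mass. The conditional variance of $Z(y)$ given $Z(x)$ and $Z(z)$ is $\mu(I)/4$, so $v((x,y,z))\ge\mu(I)/4$.

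For (B3), write $\Delta_\theta Z=\int\phi_\theta\,\md B$, where $\phi_\theta$ is a step function supported on $L(I_\theta)$. For Brownian motion the covariance in (B3) vanishes. For the bridge it equals $-\int\phi_\theta\int\phi_{\theta'}$, and $v(\theta)=\int\phi_\theta^2-(\int\phi_\theta)^2$. Let $\ell=\mu(I_\theta)$ and $\ell'=\mu(I_{\theta'})$. The Cauchy--Schwarz inequality gives $(\int\phi_\theta)^2\le v(\theta)\ell/(1-\ell)$, and likewise for $\theta'$. Since $\ell+\ell'+d\le1$, the squared covariance is at most
\[
\frac{\ell\ell'}{(1-\ell)(1-\ell')}\,v(\theta)v(\theta')\le\frac\ell d\,v(\theta)v(\theta').
\]

(b) By~\eqref{eq:Ztau}, the law of $(\Delta_\theta Z)_\theta$ is invariant under translations, and a dilation by $h$ multiplies this process in law by $h^{\tau/2}$. This gives (B2), and also (B1) by (G1).

For (B3), let $I=I_\theta$. We may assume that $|I|\le d$. For $|\xi|\le1/|I|$, we have $|\int k_\theta(x)e^{i\xi x}\md x|\ge m_\theta/2$. So~\eqref{eq:Ztau} and~\eqref{eq:tent} give
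\begin{equation}\label{eq:vlow}
v(\theta)=c_\tau\int\Big|\int k_\theta(x)e^{i\xi x}\md x\Big|^2|\xi|^{3-\tau}\md\xi\ge c\,m_\theta^2|I|^{\tau-4}.
\end{equation}
Away from zero, the fourth derivative of $\Gamma_\tau$ is $b_\tau|x|^{\tau-4}$ for a constant $b_\tau$. For separated spans we thus have
\[
\Cov(\Delta_\theta Z,\Delta_{\theta'}Z)=b_\tau\iint k_\theta(x)k_{\theta'}(x')|x-x'|^{\tau-4}\,\md x\,\md x'.
\]
Let $\theta''$ be the equally spaced triple in $\R$ whose span has length $d$, contains $I$, and lies at distance $d$ from $I_{\theta'}$. For fixed $x'\in I_{\theta'}$, the distance $|x-x'|$ varies by a factor of at most $2$ over $x\in I_{\theta''}$. Hence
\[
|\Cov(\Delta_\theta Z,\Delta_{\theta'}Z)|\le16\frac{m_\theta}{m_{\theta''}}|\Cov(\Delta_{\theta''}Z,\Delta_{\theta'}Z)|
\le Cm_\theta d^{\tau/2-2}\sqrt{v(\theta')}.
\]
By~\eqref{eq:vlow}, this is at most $C(|I|/d)^{2-\tau/2}\sqrt{v(\theta)v(\theta')}$. \tqed

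\paragraph{Proof of Corollary~\ref{cor:frac}.}
Let $r_n=(n^{-1}\log n)^{2/(4-\tau)}$, and let $\Theta(\kappa)$ be the limit in~\eqref{eq:const}. By~\eqref{eq:Ztau},
\[
V(\lambda):=v((0,\lambda,1))=2\lambda\{(1-\lambda)\Gamma_\tau(1)-\Gamma_\tau(1-\lambda)\}-2(1-\lambda)\Gamma_\tau(\lambda).
\]
This function is positive, continuous and symmetric about $1/2$. It is $O(\lambda^2+\lambda^\tau|\log\lambda|)$ as $\lambda\to0$. Thus $0<\Lambda_\tau<\infty$. The triple $\theta=(x,x+\lambda h,x+h)$ has $v(\theta)=h^\tau V(\lambda)$. We show that $u_n/r_n\to\Theta(\kappa)$.

For the upper bound, we may assume that $\kappa>0$. Monotonicity of $f$ gives $f(x)-f(y)\ge\int_x^y|f'|$ for $x<y$. So $F(x)+\kappa x^2/2$ is concave, and $g(\theta)\ge\kappa\lambda(1-\lambda)h^2/2$. By~\eqref{eq:opt}, families with $N\le n^{1/(4-\tau)}$ contribute at most $\Theta(\kappa)r_n$ to~\eqref{eq:u}. For larger $N$, one span has length at most $(b-a)/N$, so the contribution is at most
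\[
C\big(N^{-\tau}n^{-1}\log N\big)^{1/2}\le Cn^{-2/(4-\tau)}\sqrt{\log n}=o(r_n).
\]

For the lower bound, fix $\lambda\in(0,1)$ and $\kappa'>\kappa$. At each $x$ where $f$ is differentiable, $g(\theta)/h^2\to|f'(x)|\lambda(1-\lambda)/2$ as $h\downarrow0$. Hence, for some $h_0>0$, the compact set
\[
S=\big\{x\in[a,b-h_0]:g((x,x+\lambda h,x+h))\le\kappa'\lambda(1-\lambda)h^2/2\text{ for all }0<h\le h_0\big\}
\]
has positive Lebesgue measure $|S|$. Cover $S$ from left to right by disjoint intervals $[x,x+h)$ with $x\in S$. This yields $N\ge|S|/h$ disjoint triples. Let $h$ be the maximizer in~\eqref{eq:opt} for
\[
P^2=\frac{2V(\lambda)\log n}{(4-\tau)n},\qquad Q=\frac{\kappa'\lambda(1-\lambda)}2 .
\]
Then $h\asymp(n^{-1}\log n)^{1/(4-\tau)}$, so $\log N\ge(1+o(1))(\log n)/(4-\tau)$. Thus $u_n$ is at least $1+o(1)$ times the value in~\eqref{eq:opt}. Taking the supremum over $\lambda$ and $\kappa'$ gives $\liminf u_n/r_n\ge\Theta(\kappa)$.

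If $\kappa>0$, then $\rho_n\asymp r_n$ and $s_n\le Cn^{-1/2}\rho_n^{\tau/4}=O(\rho_n/\sqrt{\log n})$, so Theorem~\ref{th:sharp} gives~\eqref{eq:const}. If $\kappa=0$, then $\rho_n/r_n\to\infty$, and~\eqref{eq:const} follows from~\eqref{eq:lower}. \tqed

\paragraph{Proof of Corollary~\ref{cor:deg}.}
We first note that
\begin{equation}\label{eq:flatE}
\omega_I(F)\asymp|I|^2\big(|I|+\operatorname{dist}(I,E)\big)^\nu .
\end{equation}
The upper bound follows from~\eqref{eq:tent}. For the lower bound, apply~\eqref{eq:tent} to the equally spaced triple with span $I$. Its tent is at least $|I|/6$ on the middle third of $I$. By porosity, the middle third contains an interval of length $c|I|$ on which the distance to $E$ is at least $c(|I|+\operatorname{dist}(I,E))$.

Let $\Psi(h)$ be the supremum of $\ell^\tau\log(2N)$ over families of $N$ disjoint $h^{2+\nu}$-flat intervals of length $\ell$. We claim that $\Psi(h)\asymp h^\tau\log(2N_E(h))$ for small $h$. There are at least $\max\{1,cN_E(h)\}$ disjoint intervals of length $ch$ that meet $E$, and they are $h^{2+\nu}$-flat by~\eqref{eq:flatE}. This gives the lower bound. Conversely, an $h^{2+\nu}$-flat interval of length $\ell$ has $\ell\le Ch$, and lies within distance $Ch(h/\ell)^{2/\nu}$ of $E$. Therefore $N\le CN_E(h)(h/\ell)^{1+2/\nu}$, which gives the upper bound.

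Since $N_E$ is nonincreasing, a constant factor in the inequality defining $h_n$ changes $h_n$ by at most a constant factor. Hence $\rho_n\asymp h_n^{2+\nu}$, and $s_n\asymp n^{-1/2}h_n^{\tau/2}$ by~\eqref{eq:flatE}. It follows that $\rho_n^2/s_n^2\asymp nh_n^{4+2\nu-\tau}$. This quantity lies between constant multiples of $\log(2N_E(2h_n))$ and $\log(2N_E(h_n/2))$. As $h_n\to0$, it tends to infinity exactly when $E$ is infinite. Now apply Theorem~\ref{th:sharp}. \tqed

\paragraph{Proof of Corollary~\ref{cor:density}.}
By Lemma~\ref{lem:examples}(a), Theorems~\ref{th:order} and~\ref{th:sharp} hold on each $[0,b]$ with absolute constants. As $b\to\infty$, the quantities $D_n$, $\rho_n$ and $u_n$ increase to their counterparts on $[0,\infty)$, and $s_n$ stays below its counterpart. So the inequalities in both theorems hold on $[0,\infty)$. By the theorem of Koml\'os, Major and Tusn\'ady~\cite{KMT}, the sample and the bridge can be constructed so that, with absolute constants,
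\[
\prob\big(n\|F_n-F-n^{-1/2}B\circ F\|>C\log n+x\big)\le Ce^{-cx},\qquad x>0 .
\]
Together with~\eqref{eq:lip}, this proves the first assertion of~(i). The second follows once we know that $n^{-1}\log n=o(u_n)$, which is a consequence of the next paragraph.

Put $r_n=(n^{-1}\log n)^{2/3}$. Let $x$ be a point where $f$ is positive and differentiable, and let $\theta=(x,y,z)$ satisfy $F(y)-F(x)=F(z)-F(y)=h/2$. Then $v(\theta)\ge h/4$, and $g(\theta)/h^2\to-f'(x)/(8f(x)^2)$ as $h\downarrow0$. Apply the covering argument in the proof of Corollary~\ref{cor:frac} in the coordinate $F(x)$, with $\tau=1$ and $\lambda=1/2$. It gives
\begin{equation}\label{eq:liminf}
\liminf u_n/r_n\ge(3/(128\beta))^{1/3}.
\end{equation}
If $\beta=0$, assertion (ii) now follows from~\eqref{eq:lower}.

Suppose that $\beta>0$. For a triple $\theta=(x,y,z)$ put $p=F(y)-F(x)$, $q=F(z)-F(y)$, $h=p+q$ and $\lambda=(y-x)/(z-x)$. We may assume that $h>0$. Then $g=g(\theta)=p-\lambda h\in[0,h]$, and
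\begin{equation}\label{eq:vup}
v(\theta)\le(1-\lambda)^2p+\lambda^2q=\frac{pq+g^2}h\le\frac{\sqrt{pq}}2+g .
\end{equation}
On $\{f>0\}$, the function $\log f$ is nonincreasing with derivative at most $-\beta f$ almost everywhere. So $fe^{\beta F}$ is nonincreasing, that is, $e^{\beta F}$ is concave.

Let $\zeta$ take the values $-p$ and $q$ with probabilities $1-\lambda$ and $\lambda$. Concavity of $e^{\beta F}$ gives $\E e^{\beta\zeta}\le1$. Moreover, $\E\zeta=-g$ and $\E\zeta^2=pq+(p-q)g\ge pq-hg$. From $e^{\beta\zeta}\ge1+\beta\zeta+e^{-\beta h}\beta^2\zeta^2/2$ we deduce that $g(1+\beta h/2)\ge\beta e^{-\beta h}pq/2$. Hence
\begin{equation}\label{eq:glow}
g(\theta)\ge\tfrac12\beta e^{-2\beta h}pq .
\end{equation}

Among $N$ disjoint triples, one has $h\le1/N$. Let $t=2n^{-1}\log N$ and $0<\eps<1$. Use~\eqref{eq:vup}, the inequality $\sqrt{tg}\le\eps g+t/(4\eps)$, then~\eqref{eq:glow}, and finally~\eqref{eq:opt} in the variable $\sqrt{pq}$. For this triple we get
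\[
\sqrt{tv(\theta)}-g(\theta)\le\frac34\big(2(1-\eps)\beta e^{-2\beta/N}\big)^{-1/3}\Big(\frac{\log N}n\Big)^{2/3}+\frac t{4\eps}.
\]
For $N\le\log n$, the right side is $o(r_n)$. For $\log n<N\le n^{1/3}$, it is at most $(1+o(1))(3/(128(1-\eps)\beta))^{1/3}r_n$. For $N>n^{1/3}$, the bound $v(\theta)\le1/N$ shows that the left side is at most $o(r_n)$. With~\eqref{eq:liminf}, this proves that $u_n/r_n\to(3/(128\beta))^{1/3}$. Taking $p=q$ in~\eqref{eq:glow} gives $s_n\le Cn^{-1/2}\rho_n^{1/4}=o(\rho_n)$. Assertion (ii) now follows from~(i).

For (iii), consider $N$ disjoint $w$-flat intervals of mass at least $\ell$. The leftmost one has an initial subinterval of mass $\ell/2$ on which $1-F\ge N\ell/2$. The proof of~\eqref{eq:glow} only uses a lower bound on $-f'/f^2$ over the span, so it applies there with $c_0(N\ell/2)^\nu\le c_0$ in place of $\beta$. This gives $w\ge c\ell^{2+\nu}N^\nu$, and hence $\ell\log(2N)\le Cw^{1/(2+\nu)}$. An admissible $w$ thus satisfies $nw^2\le Cw^{1/(2+\nu)}$, so $\rho_n\le Cn^{-(2+\nu)/(3+2\nu)}$.

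Under the additional assumption, $\log f$ varies by $O(\ell^{1+\nu})$ on $I=\{\ell\le1-F\le2\ell\}$. So $\omega_I(F)\le|I|\osc_If=O(\ell^{2+\nu})$. This single interval, with $\ell$ a small multiple of $n^{-1/(3+2\nu)}$, gives the matching lower bound on $\rho_n$. Assertion (iii) follows from~(i). \tqed

\paragraph{Proof of Corollary~\ref{cor:prim}.}
Fix $A\ge1$. We apply Lemma~\ref{lem:path}(i) to the concave function $H$, with $M=H_n-H$ and $U=A^2\gamma_n^2$. Since $H''=-f\le-\inf f$, every block $J$ has length at most $CA\gamma_n$. By~\eqref{eq:embed} and L\'evy's modulus of continuity, for large $n$,
\[
\max_J\osc_J(F_n-F)\le\xi_n\big(\gamma_n+n^{-1/2}\sqrt{A\gamma_n\log n}\big)\le2A^{1/2}\gamma_n\xi_n,
\]
where $\xi_n=O_p(1)$ does not depend on $A$. Since $\omega_J(M)\le|J|\osc_J(F_n-F)$, we get $W\le CA^{3/2}\gamma_n^2\xi_n$. Therefore
\[
\limsup_{n\to\infty}\prob\big(\|\hat H_n-H_n\|>3A^2\gamma_n^2\big)\le\limsup_{n\to\infty}\prob\big(C\xi_n>A^{1/2}\big),
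\]
and the right side tends to zero as $A\to\infty$. \tqed

\paragraph{Proof of Corollary~\ref{cor:cs}.}
Condition on $T_1,\dots,T_n$, and write $-Y_n=F+n^{-1/2}Z$, where $F$ is the conditional mean of $-Y_n$. Then $F$ is concave and piecewise linear on $[0,1]$, with slopes $-F_0(T_{(i)})$. The $\delta_{(i)}$ are conditionally independent. So $Z$ satisfies (B1) with $\tau=1$, Lebesgue measure, and an absolute $K$. For $|I|\ge1/n$ this follows from Hoeffding's maximal inequality, and for shorter intervals from $|Z'|\le n^{1/2}$.

The $G_0(T_{(i)})$ are uniform order statistics. By a Chernoff bound and a union bound, with probability tending to one, $G_0(T_{(j)})-G_0(T_{(i)})\ge(j-i)/(2n)$ whenever $j-i\ge n^{1/2}$. On this event, every $I=[x,x+\ell]$ with $\ell\ge12n^{-1/2}$ satisfies
\[
\omega_I(F)\ge\frac12\int_0^{\ell/2}\big(f(x+r)-f(x+\ell/2+r)\big)\,\md r\ge c\kappa\ell^2 .
\]
Hence $w$-flat intervals have length at most $C(w^{1/2}+n^{-1/2})$. As in Remark~\ref{rem:DL}, it follows that $\rho_n\le C(n^{-1}\log n)^{2/3}$. Applying~\eqref{eq:upper} conditionally completes the proof. \tqed

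\end{document}
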